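# Global Convergence without Coerciveness of a Damped Gauss-Newton Method for a Class of Monotone Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen proposed a damped Gauss-Newton method for the Fischer-Burmeister reformulation of the second-order cone complementarity problem (SOCCP). Their convergence theorems need an accumulation point, which they obtain from the coerciveness of the merit function. In their formulation of linear second-order cone programs, however, this function is never coercive. We prove that the unmodified method nevertheless has bounded iterates and residuals tending to zero, from every starting point, on every linear or convex quadratic second-order cone program so formulated whose KKT set is nonempty and bounded. More generally, this holds for monotone semialgebraic SOCCPs with a nonempty bounded solution set whose Jacobians are bounded, are uniformly continuous and satisfy a conformality condition. If the damping exponent is at most two, the whole sequence converges to a solution, which may be degenerate or nonisolated. The conformality condition cannot be omitted: on a monotone linear complementarity problem in four variables with a unique, nondegenerate solution, the method diverges from an open set. For problems in standard form, the condition can be replaced by a rescaling of the damping term.

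**Keywords** Second-order cone · Fischer-Burmeister function · Gauss-Newton method · Global convergence · Semialgebraic geometry

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for a point $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0,\tag{1}$$

where

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q},\qquad \mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}: x_1\ge\|x_2\|\}.\tag{2}$$

We denote its solution set by $S$. Two instances will recur. The first is the standard form

$$n=m,\qquad G(\zeta)=\zeta.\tag{3}$$

The second comes from the program

$$\min\ g(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K,\tag{4}$$

where $g$ is convex and $C^2$ and $A$ has full row rank. Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $A\hat x=b$. Chen and Tseng [4] wrote the Karush-Kuhn-Tucker (KKT) conditions of (4) in the form (1), with

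$$F(\zeta)=\hat x+\Pi\zeta,\qquad G(\zeta)=\nabla g(F(\zeta))-(I-\Pi)\zeta.\tag{5}$$

The Fischer-Burmeister (FB) function of $\mathcal K^l$ and its merit function are

$$\phi(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi(x,y)=\tfrac12\|\phi(x,y)\|^2,\tag{6}$$

with powers taken in the Jordan algebra of $\mathcal K^l$. By [7], $S$ is the zero set of each of

$$\Phi(\zeta)=\big(\phi(F_i(\zeta),G_i(\zeta))\big)_{i=1}^q,\qquad \Psi(\zeta)=\tfrac12\|\Phi(\zeta)\|^2.\tag{7}$$

Pan and Chen [17] minimize $\Psi$ by a Gauss-Newton method with damping $p_1\|\Phi\|^{p_2}$ and an Armijo line search. They show that accumulation points are stationary. They also show that the iterates converge superlinearly if some accumulation point is a nondegenerate solution satisfying a nonsingularity condition [17, Theorems 6.1 and 6.2]. The existence of an accumulation point is obtained only for (3), under the uniform Cartesian $P$-property and a further growth condition, which together make $\Psi$ coercive [17, Corollary 6.1].

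Local results for Newton-type methods are now available without strict complementarity [11, 16] and under Hölderian error bounds [2, 15]. For merely monotone problems, the global results known to us change the method. They penalize the merit function [3, 4], regularize the problem [9], or add projection steps [19]. Convergence theorems based on the Łojasiewicz inequality assume an accumulation point or bounded gradient trajectories [1, 10]. These results leave open whether the method of [17] converges on linear second-order cone programs, the class on which it was tested. For that class $\Psi$ is never coercive (Proposition 4.1).

In this paper we prove the following.

- **Global convergence (Theorem 5.2).** Suppose that the problem is monotone and semialgebraic with $n=m$, that its Jacobians are bounded, are uniformly continuous and satisfy Condition C below, and that $S$ is nonempty and bounded. Then the unmodified method has bounded iterates and $\Phi(\zeta^k)\to0$, from every starting point. For $p_2\le2$ the iterates converge to a solution. The conditions on the data hold for (5) whenever $g$ is linear or convex quadratic.
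- **Convergence of the whole sequence (Theorem 5.1).** For subanalytic data and $p_2\le2$, a sequence with an accumulation point has finite length. Neither monotonicity nor any regularity of the limit is required. Unlike the range of damping exponents in [2], this range does not depend on a Łojasiewicz exponent. A related result for a composite Gauss-Newton method is in [18].
- **The role of Condition C (Proposition 6.1).** Without it the method can diverge on a monotone linear complementarity problem with a unique, nondegenerate solution. If $F'+G'$ has a bounded inverse, as it does for monotone problems (3), rescaling the damping term makes the condition unnecessary (Theorem 5.2).

Thus, for this class, the accumulation point assumed in [17, Theorems 6.1 and 6.2] always exists, and convergence does not depend on nondegeneracy. Our class does not contain that of [17, Corollary 6.1], which allows nonmonotone and nonsemialgebraic maps.

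To prove Theorem 5.2, we compare the decay of $\Psi$ along an escaping sequence with its decay in the radial direction. This idea comes from the characteristic exponents of Kurdyka, Mostowski and Parusiński [13], which Grandjean [8] used at infinity. Those papers treat continuous gradient flows. Armijo steps in a discontinuous metric may zigzag, so we average them over short segments, using the decomposition theorem of [14] and an estimate specific to the FB function.

Throughout, $F'$ is the Jacobian of $F$, and $\partial_BH(\zeta)$ is the set of limits of Jacobians $H'(\zeta^j)$ with $\zeta^j\to\zeta$. The letter $C$ denotes positive constants that may change from line to line. We put

$$T:=F+G,\qquad Z:=\Phi+T,$$

so that $Z_i=(F_i^2+G_i^2)^{1/2}$.

## 2 Preliminaries

The Jordan product on $\mathbb R\times\mathbb R^{l-1}$ is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$, and $L_x$ is the symmetric matrix of the map $y\mapsto x\circ y$. On $\mathbb R^m$ both are understood blockwise. We write $z=z(x,y)=(x^2+y^2)^{1/2}$ and $\det x=x_1^2-\|x_2\|^2$.

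**Property 2.1** ([7], [4])

(a) The map $z$ is continuous and $L_z\succeq O$. On the open dense set where $\det(x^2+y^2)\neq0$, we have $L_z\succ O$, and $z$ is smooth with Jacobian $L_z^{-1}[L_x\ \ L_y]$.

(b) On that set, $L_z^2\succeq L_x^2+L_y^2$ [7, Proposition 3.4].

(c) The function $\psi$ is continuously differentiable everywhere.

By (c), $\Psi$ is $C^1$ and $\nabla\Psi(\zeta)=W^T\Phi(\zeta)$ for every $W\in\partial_B\Phi(\zeta)$.

We also use standard facts on semialgebraic and globally subanalytic sets [6]. Both classes are closed under first-order definitions and admit definable choice, and their functions of one variable have Puiseux expansions. A continuous subanalytic map, for instance an analytic one, is globally subanalytic on each compact ball.

**Property 2.2**

(a) (Curve selection [6].) Let $\mathcal A$ be a semialgebraic set, and let $\varrho:\mathcal A\to\mathbb R$ and $h:\mathcal A\to\mathbb R^l$ be semialgebraic. Suppose that $\varrho\to\infty$ and $h\to\bar h$ along some sequence in $\mathcal A$. Then there is a $C^1$ semialgebraic curve $a:[R_0,\infty)\to\mathcal A$ with $\varrho(a(R))=R$ and $h(a(R))\to\bar h$.

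(b) (Chain rule; [5, Theorem 5.8] applied to each component.) Let $H$ be locally Lipschitz and subanalytic, and let $\gamma$ be an absolutely continuous curve. For almost every $t$, we have $(H\circ\gamma)'(t)=W\gamma'(t)$ for all $W\in\partial_BH(\gamma(t))$.

(c) (Quasi-convex decomposition [14].) There is a constant $M=M(n)$ such that every semialgebraic subset of $\mathbb R^n$ is a finite union of *pieces* with the following property: any two points $a,b$ of a piece are joined within that piece by an arc of length at most $M\|a-b\|$.

(d) (Łojasiewicz inequality [12].) If $h$ is a $C^1$ subanalytic function, then near any point $\bar\zeta$ we have $|h(\zeta)-h(\bar\zeta)|^{1-\vartheta}\le C\|\nabla h(\zeta)\|$ for some $\vartheta\in(0,1)$.

If $\gamma$ is a semialgebraic curve with $\gamma(R)/R\to\nu$ as $R\to\infty$, then $\gamma'(R)\to\nu$. Indeed, each component of $\gamma'$ is eventually monotone, so l'Hôpital's rule applies.

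We now state our assumptions. Let $\mathcal J$ be the closure of $\{(F'(\zeta),G'(\zeta)):\zeta\in\mathbb R^n\}$.

**Condition M** We have $n=m$, and:

(i) $F$ and $G$ are semialgebraic, and $F'$ and $G'$ are bounded and uniformly continuous;

(ii) $\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge0$ for all $\zeta,\zeta'$;

(iii) $T'(\zeta)$ is invertible for all $\zeta$, and $T'(\zeta)^{-1}$ is bounded.

**Condition C** For each $(P,Q)\in\mathcal J$ there is $\beta>0$ such that $\|(P+Q)u\|=\beta\|u\|$ whenever $\langle Pu,Qu\rangle=0$.

Condition M(ii) gives $\langle Pu,Qu\rangle\ge0$ for all $(P,Q)\in\mathcal J$ and all $u$. Thus Condition C concerns only the directions in which monotonicity is not strict.

**Lemma 2.1**

(a) *Conditions M and C hold for (5) if $g$ is convex, $C^2$ and semialgebraic with a bounded, uniformly continuous Hessian. In particular, they hold if $g$ is linear or convex quadratic.*

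(b) *Condition M holds for (3) if $F$ is monotone and semialgebraic with a bounded, uniformly continuous Jacobian. If $F$ is also cocoercive, Condition C holds as well.*

*Proof* (a) Condition M(i) is clear. With $x=F(\zeta)$ and $x'=F(\zeta')$, the inner product in M(ii) equals $\langle x-x',\nabla g(x)-\nabla g(x')\rangle\ge0$.

Every element of $\mathcal J$ has the form $(\Pi,\ H\Pi-(I-\Pi))$ with $H\succeq O$. If $\langle Pu,Qu\rangle=\langle\Pi u,H\Pi u\rangle=0$, then $H\Pi u=0$, so $(P+Q)u=\Pi u-(I-\Pi)u$ has norm $\|u\|$. This is Condition C.

If $(P+Q)u=0$, then $0\le\langle Pu,Qu\rangle=-\|Pu\|^2$, and Condition C gives $u=0$. Since $\mathcal J$ is compact, M(iii) follows.

(b) Monotonicity gives M(ii) and $\|(I+F')^{-1}\|\le1$. Cocoercivity gives $\langle Pu,u\rangle\ge\kappa\|Pu\|^2$ on $\mathcal J$ for some $\kappa>0$. Hence $\langle Pu,u\rangle=0$ implies $(P+I)u=u$. □

## 3 Properties of the Operator $\Phi$

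We begin with two estimates for a single cone. The identity used for the second one appears in the proofs of [4, Lemma 6] and [17, Lemma 4.1].

**Lemma 3.1** *Let $x,y,u,v,h\in\mathbb R^l$, and put $a=\nabla_x\psi(x,y)$ and $b=\nabla_y\psi(x,y)$. Then:*

(a) $\|z(x+u,y+v)-z(x,y)\|^2\le\|u\|^2+\|v\|^2$;

(b) $\|a\|,\|b\|\le2\|\phi\|$, $\ \langle a,b\rangle\ge0$, *and* $\ \langle\phi,h\rangle^2\le(2\langle a,b\rangle)^{1/2}\langle h,L_zh\rangle$.

*Proof* By continuity we may assume that $\det(x^2+y^2)\ne0$.

(a) This polynomial then has finitely many zeros on the segment from $(x,y)$ to $(x+u,y+v)$. At all other points of the segment, the Jacobian of $z$ has norm at most one by Property 2.1(b). Integration gives the claim.

(b) Put $w=L_z^{-1}\phi$. Then $a=(L_x-L_z)w$ and $b=(L_y-L_z)w$, and the norm bounds follow from Property 2.1(b). Moreover,

$$2\langle a,b\rangle=\|(L_z-L_x-L_y)w\|^2+\langle w,(L_z^2-L_x^2-L_y^2)w\rangle\ge\|\phi\circ w\|^2\ge\langle\phi,w\rangle^2 .$$

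Finally, the Cauchy-Schwarz inequality gives $\langle\phi,h\rangle^2\le\langle\phi,w\rangle\langle h,L_zh\rangle$. □

The next result says that $-\Phi$ is cocoercive as a function of Minty's variable $T=F+G$.

**Proposition 3.1** *Under Condition M, $T$ is a bi-Lipschitz diffeomorphism of $\mathbb R^n$ and $\Phi$ is Lipschitz. For all $\zeta,\zeta',u$ and all $W\in\partial_B\Phi(\zeta)$,*

$$\|\Phi(\zeta)-\Phi(\zeta')\|^2\le-2\langle\Phi(\zeta)-\Phi(\zeta'),\,T(\zeta)-T(\zeta')\rangle,\tag{8}$$

$$\|Wu\|^2+2\langle F'(\zeta)u,G'(\zeta)u\rangle\le-2\langle Wu,T'(\zeta)u\rangle.\tag{9}$$

*Proof* The statement on $T$ is Hadamard's global inverse theorem. Let $\Delta$ denote the increment between $\zeta'$ and $\zeta$. Lemma 3.1(a) gives

$$\|\Delta\Phi+\Delta T\|^2\le\|\Delta F\|^2+\|\Delta G\|^2=\|\Delta T\|^2-2\langle\Delta F,\Delta G\rangle .$$

This yields the Lipschitz property and (8). Difference quotients give (9) where $\Phi$ is differentiable, and (9) is preserved under limits. □

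The linearization error of $\Phi$ need not be $o(\|s\|)$ uniformly in the base point. Its leading part is, however, nearly annihilated by $L_Z$.

**Lemma 3.2** *Assume Condition M. For all $\zeta,s$ and all $W\in\partial_B\Phi(\zeta)$, there is a vector $E$ with*

$$\Phi(\zeta+s)-\Phi(\zeta)-Ws=E+o(\|s\|),\qquad\|E\|\le C\|s\|,\qquad\|L_{Z(\zeta)}E\|\le C\|s\|^2 .$$

*These estimates are uniform in $\zeta$ and $W$.*

*Proof* Put $x=F(\zeta)$, $y=G(\zeta)$, $u=F'(\zeta)s$ and $v=G'(\zeta)s$. Blockwise, define

$$\Delta=z(x+u,y+v)-z(x,y),\qquad E=\Delta-(W+T'(\zeta))s .$$

The first two estimates follow from Lemma 3.1(a) and Condition M(i).

Differentiating $Z^2=F^2+G^2$ and passing to limits gives $L_Z(W+T')s=x\circ u+y\circ v$. Expanding $(Z+\Delta)^2=(x+u)^2+(y+v)^2$ then gives $2L_ZE=u^2+v^2-\Delta^2$. This proves the third estimate. □

**Proposition 3.2** *Assume Condition M, and let $S$ be nonempty and bounded. Suppose that $\|\zeta^j\|\to\infty$, $W_j\in\partial_B\Phi(\zeta^j)$, and*

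$$\zeta^j/\|\zeta^j\|\to\nu,\qquad\Phi(\zeta^j)\to\bar\Phi,\qquad T'(\zeta^j)\to B,\qquad W_j\to\bar W .$$

*Then $\bar W\nu=0$ and $\langle\bar\Phi,B\nu\rangle<0$. In particular, every sequence along which $\Phi\to0$ is bounded.*

*Proof* We may assume that $T(\zeta^j)/\|\zeta^j\|$ converges to some vector $w$. Apply Property 2.2(a) to the graph of $\partial_B\Phi$. This gives a curve $(\gamma(R),W(R))$ with $\|\gamma(R)\|=R$ along which all five limits are the same. Then $\gamma'\to\nu$, and by Property 2.2(b),

$$\Phi(\gamma(R))/R\to\bar W\nu,\qquad T(\gamma(R))/R\to B\nu .$$

Hence $\bar W\nu=0$ and $w=B\nu\neq0$.

Put $\zeta=\zeta^j$ in (8), divide by $\|\zeta^j\|$ and let $j\to\infty$. We obtain $\langle\Phi(\zeta'),w\rangle\ge\langle\bar\Phi,w\rangle$ for every $\zeta'$. Suppose that $\langle\bar\Phi,w\rangle\ge0$. Take $\zeta^*\in S$ and put $\zeta_t=T^{-1}(T(\zeta^*)+tw)$ for $t\ge0$. Then (8) gives

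$$\|\Phi(\zeta_t)\|^2\le-2t\langle\Phi(\zeta_t),w\rangle\le0 .$$

So $S$ is unbounded, a contradiction.

For the last assertion, an unbounded sequence with $\Phi\to0$ would have a subsequence as in the statement with $\bar\Phi=0$. □

## 4 Properties of the Merit Function $\Psi$

We first record why coerciveness cannot be used for linear programs over $\mathcal K$.

**Proposition 4.1** *If $g$ is linear, the merit function of (5) is bounded along some ray.*

*Proof* Suppose first that $0\ne u\in\mathcal K\cap\ker A$. Then $(F,G)(tu)=(F(0)+tu,\,G(0))$. For $t\ge0$ this pair stays at a fixed distance from the complementary pair $(tu,0)$. Since $\phi$ is Lipschitz, $\Phi(tu)$ is bounded.

If $\mathcal K\cap\ker A=\{0\}$, separation gives $0\ne u\in\mathcal K\cap(\ker A)^\perp$. Then $(F,G)(-tu)=(F(0),\,G(0)+tu)$, and the same argument applies. □

**Proposition 4.2** *Under Condition M, for all $\zeta$ and $h$,*

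$$\langle\Phi(\zeta),h\rangle^2\le C\big(\|\nabla\Psi(\zeta)\|\,\|\Phi(\zeta)\|\big)^{1/2}\langle h,L_{Z(\zeta)}h\rangle.\tag{10}$$

*In particular, every stationary point of $\Psi$ is a solution.*

*Proof* Let $a$ and $b$ collect the partial gradients of $\psi$ over the $q$ blocks. Put $P=F'(\zeta)$, $Q=G'(\zeta)$ and $B=P+Q$. By monotonicity, $U=(P-Q)B^{-1}$ has norm at most one. From $\nabla\Psi=P^Ta+Q^Tb$ we get

$$2B^{-T}\nabla\Psi=(a+b)+U^T(a-b).$$

Hence $\|a+b\|-\|a-b\|\le C\|\nabla\Psi\|$. Multiplying by $\|a+b\|+\|a-b\|\le8\|\Phi\|$ gives $\langle a,b\rangle\le C\|\nabla\Psi\|\|\Phi\|$.

By Lemma 3.1(b), $0\le\langle a_i,b_i\rangle\le\langle a,b\rangle$ for each block. Summing the last estimate of that lemma over the blocks gives (10). The final assertion follows by taking $h=\Phi(\zeta)$. □

For a fixed $c\ge0$, and for $\zeta$ with $\Psi(\zeta)>c$ and $\|\zeta\|>1$, define

$$f(\zeta)=\Psi(\zeta)-c,\qquad N(\zeta)=\frac{\|\zeta\|\,\nabla\Psi(\zeta)}{f(\zeta)},\qquad\lambda(\zeta)=-\frac{\ln f(\zeta)}{\ln\|\zeta\|}.\tag{11}$$

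The following lemma is a version of the characteristic exponents of [13, 8].

**Lemma 4.1** *Let $F$ and $G$ be semialgebraic. Suppose that $\|\zeta^j\|\to\infty$, $\ 0<f(\zeta^j)\to0$, $\ \zeta^j/\|\zeta^j\|\to\nu$ and $N(\zeta^j)\to\bar N$. Then $\lambda(\zeta^j)\to-\langle\bar N,\nu\rangle$, and this limit is positive.*

*Proof* Put $\alpha=-\langle\bar N,\nu\rangle$. Let $\mathcal A$ be any semialgebraic subset of the domain of $N$ that contains infinitely many $\zeta^j$. Property 2.2(a) gives a curve $\gamma$ in $\mathcal A$ with $\|\gamma(R)\|=R$ along which $f$, $\zeta/\|\zeta\|$ and $N$ have the stated limits. Then

$$R\,\frac{d}{dR}\ln f(\gamma(R))=\langle N(\gamma(R)),\gamma'(R)\rangle\to-\alpha,$$

so $\lambda(\gamma(R))\to\alpha$. The function $f\circ\gamma$ is positive, is semialgebraic and tends to zero. It therefore decays like a negative power of $R$, so $\alpha>0$.

Suppose that $\lambda(\zeta^j)\ge\alpha'>\alpha$ infinitely often, with $\alpha'$ rational. Then the semialgebraic set $\mathcal A=\{0<f\le\|\zeta\|^{-\alpha'},\ \|\zeta\|>1\}$ gives a contradiction. The case $\lambda(\zeta^j)\le\alpha'<\alpha$ is treated in the same way. □

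The last lemma shows that near any solution the Newton equation has a short approximate solution, however singular $W$ may be.

**Lemma 4.2** *Let $F$ and $G$ be subanalytic, and let $\mathcal B$ be a compact ball centered at a solution. There are $\theta\in(0,1]$ and $r_0>0$ with the following property. If $\zeta\in\mathcal B$, $\ r=\|\Phi(\zeta)\|\in(0,r_0]$ and $W\in\partial_B\Phi(\zeta)$, then some $v$ satisfies*

$$\|v\|\le Cr^\theta,\qquad\|\Phi(\zeta)+Wv\|\le Cr^{1+\theta}.$$

*Proof* We may assume that $\Phi\not\equiv0$ on $\mathcal B$. For small $r>0$, consider the pairs $(\zeta,W)$ with $\zeta\in\mathcal B$, $\|\Phi(\zeta)\|=r$ and $W\in\partial_B\Phi(\zeta)$. They form a nonempty compact set. Choose a maximizer $(\gamma(r),W(r))$ over this set of the continuous function

$$\min_v\big\{\|v\|^2+r^{-2}\|\Phi(\zeta)+Wv\|^2\big\},$$

in a globally subanalytic way.

The curves $\gamma(r)$ and $\omega(r)=\Phi(\gamma(r))/r$ are bounded. Their Puiseux expansions give $r\|\gamma'(r)\|+r\|\omega'(r)\|\le Cr^\theta$ for some $\theta\in(0,1]$.

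By Property 2.2(b), $W(r)\gamma'(r)=\omega(r)+r\omega'(r)$ outside a null set. That set is globally subanalytic, hence finite. So for all small $r$, the vector $v=-r\gamma'(r)$ satisfies $\Phi(\gamma(r))+W(r)v=-r^2\omega'(r)$. The maximum is therefore at most $Cr^{2\theta}$. □

## 5 Convergence of the Damped Gauss-Newton Method

We consider two versions of the method. The *plain* version has $D_k=I$ and is exactly Algorithm 6.1 of [17]. The *scaled* version has $D_k=T'(\zeta^k)$, and is used only when $n=m$ and $T'$ is invertible everywhere.

**Algorithm 5.1**

**Step 0.** Fix $\zeta^0\in\mathbb R^n$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$ and $p_1,p_2>0$. Put $k=0$.

**Step 1.** Stop if $\nabla\Psi(\zeta^k)=0$.

**Step 2.** Take any $W_k\in\partial_B\Phi(\zeta^k)$ and put

$$\mu_k=p_1\|\Phi(\zeta^k)\|^{p_2},\qquad H_k=W_k^TW_k+\mu_kD_k^TD_k,\qquad d^k=-H_k^{-1}\nabla\Psi(\zeta^k).$$

**Step 3.** Let $s^k$ be the first of the vectors $d^k,\rho d^k,\rho^2d^k,\dots$ for which $\zeta^{k+1}=\zeta^k+s^k$ satisfies

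$$\Psi(\zeta^{k+1})\le\Psi(\zeta^k)+\sigma\langle\nabla\Psi(\zeta^k),s^k\rangle.\tag{12}$$

**Step 4.** Increase $k$ by one and return to Step 1.

Every accumulation point is stationary [17, Theorem 6.1]. The usual Armijo argument proves this for both versions, because near a nonstationary point the matrices $H_k$ are bounded and uniformly positive definite.

**Theorem 5.1** *Let $F$ and $G$ be $C^1$ and subanalytic, and let $p_2\le2$. If an infinite sequence generated by Algorithm 5.1 has an accumulation point $\zeta^*$, then $\sum_k\|\zeta^{k+1}-\zeta^k\|<\infty$ and $\zeta^k\to\zeta^*$.*

*Proof* Put $f_k=\Psi(\zeta^k)-\Psi(\zeta^*)$, which decreases strictly to zero, and $\Delta_k=\langle d^k,H_kd^k\rangle$. We claim that, for some $\vartheta\in(0,1)$ and all $\zeta^k$ near $\zeta^*$,

$$\|d^k\|\le Cf_k^{\vartheta-1}\Delta_k.\tag{13}$$

If $\Phi(\zeta^*)\ne0$, then $\|d^k\|\|\nabla\Psi(\zeta^k)\|\le C\Delta_k$ near $\zeta^*$, and Property 2.2(d) gives (13).

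Now let $\Phi(\zeta^*)=0$. We drop the index $k$, put $r=\|\Phi\|$, and take $v$ from Lemma 4.2. For small $r$,

$$\tfrac12r^2\le-\langle\Phi,Wv\rangle=\langle Hd,v\rangle\le\Delta^{1/2}\langle v,Hv\rangle^{1/2}\le C\Delta^{1/2}(r^2+\mu r^{2\theta})^{1/2}.$$

*Case 1: $\mu r^{2\theta}\ge r^2$.* Then $(\mu\Delta)^{-1/2}\le Cr^{\theta-2}$. Since $\mu\|d\|^2\le C\Delta$, we obtain $\|d\|\le Cr^{\theta-2}\Delta$.

*Case 2: $\mu r^{2\theta}<r^2$.* Then $r^2\le C\Delta$. The vector $d$ minimizes $\|\Phi+Wd\|^2+\mu\|Dd\|^2$, so comparison with $v$ gives

$$\mu\|d\|^2\le Cr^{2\theta}(r^2+\mu).$$

As $p_2\le2$, we have $r^2\le C\mu$. Thus $\|d\|\le Cr^\theta\le Cr^{\theta-2}\Delta$.

This proves (13) with $\vartheta=\theta/2$. By (12), (13) and the concavity of $t\mapsto t^\vartheta$,

$$\|s^k\|\le Cf_k^{\vartheta-1}(f_k-f_{k+1})\le C(f_k^\vartheta-f_{k+1}^\vartheta)$$

whenever $\zeta^k$ lies in a fixed ball around $\zeta^*$. Choose $k$ for which $\|\zeta^k-\zeta^*\|+Cf_k^\vartheta$ is smaller than the radius of this ball. By induction and telescoping, all later iterates stay in the ball and the steps are summable. □

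We can now prove the main result.

**Theorem 5.2** *Assume Condition M, and let $S$ be nonempty and bounded. Use either the plain version of Algorithm 5.1, assuming also Condition C, or the scaled version. For every starting point and every choice of the parameters and of the matrices $W_k$, the algorithm either stops at a solution or generates a sequence with the following properties.*

(a) *The sequence is bounded and $\Phi(\zeta^k)\to0$.*

(b) *If $p_2\le2$, the sequence has finite length and converges to a solution.*

*Proof* By Proposition 4.2, the algorithm can stop only at a solution. Part (b) follows from (a) and Theorem 5.1. By Proposition 3.2, it therefore suffices to show that $c:=\lim_k\Psi(\zeta^k)$ is zero.

Suppose that $c>0$. Since stationary points are solutions, there is no accumulation point, so $\|\zeta^k\|\to\infty$. Also $\mu_k\to\mu>0$, and the matrices $H_k$ are bounded and uniformly positive definite. We use the notation (11) and put $f_k=f(\zeta^k)>0$. By (12),

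$$\|s^k\|^2+\|s^k\|\,\|\nabla\Psi(\zeta^k)\|\le C(f_k-f_{k+1}).\tag{14}$$

In particular $s^k\to0$.

For the scaled version we change variables by $T$. The pair $(F\circ T^{-1},G\circ T^{-1})$ satisfies Condition M, and it satisfies Condition C because its sum is the identity. The vector $T'(\zeta^k)d^k$ is a plain direction for this pair at $T(\zeta^k)$, with the matrix $W_kT'(\zeta^k)^{-1}$. By uniform continuity of $T'$,

$$T(\zeta^{k+1})-T(\zeta^k)=T'(\zeta^k)s^k+o(\|s^k\|).$$

For both versions we may therefore assume that Condition C and (14) hold, that $D_k=I$, that $s^k$ is a positive multiple of $d^k$, and that

$$\zeta^{k+1}-\zeta^k=s^k+o(\|s^k\|).\tag{15}$$

After discarding finitely many terms, we also have $\|\zeta^k\|\ge3$, $f_k<1$ and $\|\zeta^{k+1}-\zeta^k\|\le2\|s^k\|$.

**Step 1: the exponents $\lambda(\zeta^k)$ are bounded.** The minimum of $\|\nabla\Psi\|$ on $\{\Psi\ge c,\ \|\zeta\|\le R\}$ is a positive semialgebraic function of $R$. It is therefore at least $R^{-\kappa}$ for some $\kappa$ and all large $R$. Sum (14) from the index $k$ until the sequence first leaves the ball of radius $\|\zeta^k\|+1$. For large $k$ this gives $(\|\zeta^k\|+1)^{-\kappa}\le Cf_k$. Hence $0<\lambda(\zeta^k)\le C$.

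**Step 2: choice of segments.** Put $k_0=0$. Given $k_j$, put $R_j=\|\zeta^{k_j}\|$, and let $k_{j+1}$ be the first index for which

$$\ell_j:=\sum_{k_j\le k<k_{j+1}}\|s^k\|\ \ge\ R_j^{-1/4}.$$

Such an index exists because the sequence is unbounded. Moreover $\ell_j\to0$.

Write $u_j=\ln R_j$, $v_j=-\ln f_{k_j}$ and $\lambda_j=v_j/u_j$. Then $|u_{j+1}-u_j|\le C\ell_j/R_j$. Define

$$\delta_j=\frac{R_j}{\ell_j}\big[(v_{j+1}-v_j)-\lambda_j(u_{j+1}-u_j)\big]=\frac{R_j}{\ell_j}\,u_{j+1}(\lambda_{j+1}-\lambda_j).$$

If $\liminf\delta_j>0$, then for large $j$,

$$|\ln u_{j+1}-\ln u_j|\le 2|u_{j+1}-u_j|/u_{j+1}\le C(\lambda_{j+1}-\lambda_j).$$

Since $u_j\to\infty$, this contradicts Step 1. From now on, $j$ runs through an infinite set of indices along which $\limsup\delta_j\le0$. We shall thin this set without changing notation.

**Step 3: rescaling.** For $\tau\in[0,1]$, let $k=k(j,\tau)$ be the largest index in $[k_j,k_{j+1}]$ with $\sum_{k_j\le i<k}\|s^i\|\le\tau\ell_j$. With this $k$, define the step functions

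$$X_j(\tau)=\frac{\zeta^k-\zeta^{k_j}}{\ell_j},\qquad Y_j(\tau)=\frac{\Phi(\zeta^k)-\Phi(\zeta^{k_j})}{\ell_j},\qquad V_j(\tau)=\frac{R_j}{\ell_j}\ln\frac{f_{k_j}}{f_k},$$

$$N_j(\tau)=N(\zeta^k),\qquad \widehat W_j(\tau)=W_k,\qquad e_j(\tau)=s^k/\|s^k\|.$$

The functions $V_j$ are nondecreasing, and $V_j(1)\le C$ by the choice of the segments. Since $f_k-f_{k+1}\le f_k\ln(f_k/f_{k+1})$, inequality (14) gives

$$\max_{k_j\le k<k_{j+1}}\frac{\|s^k\|^2}{\ell_j^2}\le\frac{C}{R_j\ell_j}\to0,\qquad\int_0^1\|N_j\|\,d\tau\le CV_j(1)\le C.\tag{16}$$

By (15) and (16), $X_j(\tau)=\int_0^\tau e_j+o(1)$ and $\|Y_j(\tau)-Y_j(\tau')\|\le C|\tau-\tau'|+o(1)$, uniformly. By the theorems of Arzelà-Ascoli and Helly and by weak-$*$ compactness, we may assume the following.

- $X_j\to X$ and $Y_j\to Y$ uniformly, where $X$ and $Y$ are Lipschitz and $\|X'\|\le1$.
- $V_j\to V$ pointwise, where $V$ is nondecreasing and $V(0)=0$.
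- $e_j\to X'$ and $\widehat W_je_j\to U$ weakly-$*$ in $L^\infty(0,1)$, for some $U$.
- Uniformly for $k_j\le k\le k_{j+1}$,
$$\zeta^k/\|\zeta^k\|\to\nu,\qquad\Phi(\zeta^k)\to\bar\Phi,\qquad(F',G')(\zeta^k)\to(P,Q),\qquad\lambda(\zeta^k)\to\bar\lambda .$$

The last item uses $\ell_j\to0$, the bound on $V_j(1)$, and Condition M(i). Since $(R_j/\ell_j)(u_{j+1}-u_j)\to\langle X(1),\nu\rangle$, the inequality $\limsup\delta_j\le0$ becomes

$$V(1)\le\bar\lambda\,\langle X(1),\nu\rangle.\tag{17}$$

We make one more extraction. For each rational vector $N_0$, rational matrix $W^0$ and rational $\varepsilon>0$, use Property 2.2(c) to split the semialgebraic set

$$\{\zeta:\ \|\zeta\|>1,\ f(\zeta)>0,\ \|N(\zeta)-N_0\|\le\varepsilon,\ \operatorname{dist}(W^0,\partial_B\Phi(\zeta))\le\varepsilon\}\tag{18}$$

into pieces. There are countably many pieces in all. By a diagonal argument, we may assume that for each piece $\mathcal A$ the sets $\{\tau:\zeta^{k(j,\tau)}\in\mathcal A\}$ converge in the Painlevé-Kuratowski sense. Denote the limit, which may be empty, by $I(\mathcal A)$.

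**Step 4: limit triples.** A *limit triple at $\tau$* is an accumulation point $(\bar N,\bar W,\bar e)$ of the sequence $(N_j(\tau),\widehat W_j(\tau),e_j(\tau))$. By (16) and Fatou's lemma, one exists for almost every $\tau$. For every limit triple, Lemma 4.1 gives

$$\langle\bar N,\nu\rangle=-\bar\lambda<0 .$$

Thus $\liminf_j\|N_j(\tau)\|\ge\bar\lambda$ for all $\tau$. Applying Fatou's lemma to (16) again, we get

$$\bar\lambda>0,\qquad V(1)>0.\tag{19}$$

Put $B=P+Q$ and $\xi=-B^{-1}\bar\Phi$. Inequality (9) with $u=\xi^k:=-T'(\zeta^k)^{-1}\Phi(\zeta^k)$ gives

$$\|W_k\xi^k\|^2\le2\langle\nabla\Psi(\zeta^k),\xi^k\rangle .$$

Along a subsequence defining a limit triple, $\nabla\Psi(\zeta^k)=f_kN(\zeta^k)/\|\zeta^k\|\to0$. Hence $\bar W\xi=0$ and $\langle\bar N,\xi\rangle\ge0$. Proposition 3.2 gives $\bar W\nu=0$ and $\langle B\xi,B\nu\rangle>0$.

Passing to the limit in (9) shows that $\langle Pu,Qu\rangle=0$ on the subspace $\ker\bar W$. By Condition C and polarization, $\langle B\xi,B\nu\rangle=\beta^2\langle\xi,\nu\rangle$. Therefore

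$$\langle\xi,\nu\rangle>0.\tag{20}$$

The definition of $d^k$ gives $\bar N=-\eta(\bar W^T\bar W+\mu I)\bar e$ for some $\eta>0$ depending on the triple. Taking inner products with $\nu$ and $\xi$, we obtain

$$\eta\mu\langle\bar e,\nu\rangle=\bar\lambda,\qquad\langle\bar e,\xi\rangle\le0.\tag{21}$$

**Step 5: for almost every $\tau$, every limit triple at $\tau$ satisfies**

$$V'(\tau)=-\langle\bar N,X'(\tau)\rangle,\qquad Y'(\tau)=\bar WX'(\tau).\tag{22}$$

Let $\mathcal A$ be a piece of (18), and let $\tau,\tau'\in I(\mathcal A)$ be continuity points of $V$. There are $\tau_j\to\tau$ and $\tau_j'\to\tau'$ whose iterates lie in $\mathcal A$. Join these two iterates by an arc in $\mathcal A$ as in Property 2.2(c).

The arc has length $O(\ell_j)$, so $\|\zeta\|/R_j\to1$ uniformly on it. Integrate $\nabla\ln f=N/\|\zeta\|$ along the arc, and do the same for $\Phi$ by means of Property 2.2(b). By monotonicity, $V_j(\tau_j)\to V(\tau)$ and $V_j(\tau'_j)\to V(\tau')$. In the limit we get

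$$|V(\tau')-V(\tau)+\langle N_0,X(\tau')-X(\tau)\rangle|\le M\varepsilon|\tau'-\tau|,$$

$$\|Y(\tau')-Y(\tau)-W^0(X(\tau')-X(\tau))\|\le M\varepsilon|\tau'-\tau|.$$

The function $V$ has countably many discontinuities, and any subset of $\mathbb R$ has countably many isolated points. Hence, for almost every $\tau\in I(\mathcal A)$,

$$|V'+\langle N_0,X'\rangle|\le M\varepsilon,\qquad\|Y'-W^0X'\|\le M\varepsilon .$$

Discard the exceptional null sets of all the pieces. Let $(\bar N,\bar W,\bar e)$ be a limit triple at a remaining $\tau$. Given a rational $\varepsilon>0$, choose rational $N_0$ and $W^0$ within $\varepsilon/2$ of $\bar N$ and $\bar W$. Infinitely many of the iterates $\zeta^{k(j,\tau)}$ then lie in one piece $\mathcal A$ of (18), so $\tau\in I(\mathcal A)$. Letting $\varepsilon\to0$ proves (22).

**Step 6: $\langle U,Y'\rangle=\|Y'\|^2$ almost everywhere.** Let $E^k$ be the vector of Lemma 3.2 for $(\zeta^k,s^k,W_k)$. By that lemma, (15) and (16), for every $\tau''\in[0,1]$,

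$$\Omega_j(\tau''):=\frac1{\ell_j}\sum_{k_j\le k<k(j,\tau'')}E^k\ \longrightarrow\ \Omega(\tau''):=Y(\tau'')-\int_0^{\tau''}U .$$

Fix $\Lambda>0$, and let $i$ and $k$ be indices in $[k_j,k_{j+1})$ with $\|N(\zeta^i)\|\le\Lambda$. Then $\|\nabla\Psi(\zeta^i)\|\le C\Lambda/R_j$. Since $Z$ is Lipschitz, Lemma 3.2 gives

$$\langle E^k,L_{Z(\zeta^i)}E^k\rangle\le C\ell_j\|s^k\|^2 .$$

By (10) and $\ell_j\ge R_j^{-1/4}$,

$$|\langle\Phi(\zeta^i),E^k\rangle|\le C\Lambda^{1/4}R_j^{-1/4}\ell_j^{1/2}\|s^k\|\le C\Lambda^{1/4}R_j^{-1/8}\ell_j\|s^k\| .$$

Summing over $k$, we see that

$$\langle Y_j(\tau_j)-Y_j(\tau_j'),\,\Omega_j(\tau'')\rangle\to0$$

for all times $\tau_j,\tau_j'<1$ at which $\|N_j\|\le\Lambda$. By (16), such times exist within $C/\Lambda$ of any prescribed $\tau$ and $\tau'$ when $\Lambda$ is large. Let $j\to\infty$ and then $\Lambda\to\infty$. This gives

$$\langle Y(\tau)-Y(\tau'),\Omega(\tau'')\rangle=0\qquad\text{for all }\tau,\tau',\tau''.$$

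So the increments of $Y$ and the values of $\Omega$ lie in two fixed orthogonal subspaces. Differentiation gives $\langle Y',Y'-U\rangle=0$ almost everywhere.

**Step 7: the contradiction.** By (22), $V'=\eta\big(\mu\langle\bar e,X'\rangle+\langle\bar W\bar e,Y'\rangle\big)$. Eliminating $\eta$ by (21), we find that for almost every $\tau$ and every limit triple at $\tau$,

$$\mu V'\langle\bar e,\nu\rangle-\bar\lambda\mu\langle\bar e,X'\rangle-\bar\lambda\langle\bar W\bar e,Y'\rangle=0.\tag{23}$$

Let $h_j(\tau)$ be the left side of (23) with $(\widehat W_j(\tau),e_j(\tau))$ in place of $(\bar W,\bar e)$. For each $\Lambda$, compactness and (23) show that $h_j\mathbf 1_{\{\|N_j\|\le\Lambda\}}\to0$ almost everywhere. Moreover, $|h_j|$ is bounded by the integrable function $C(1+V')$, and the set $\{\|N_j\|>\Lambda\}$ has measure at most $C/\Lambda$. Hence $h_j\to0$ in $L^1$. In the same way, (21) gives $\max\{\langle e_j,\xi\rangle,0\}\to0$ in $L^1$.

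Passing to weak limits and using Step 6, we obtain almost everywhere

$$V'\langle X',\nu\rangle=\bar\lambda\big(\|X'\|^2+\mu^{-1}\|Y'\|^2\big)\ge\bar\lambda\|X'\|^2,\qquad\langle X',\xi\rangle\le0.\tag{24}$$

Put $\chi=1-\langle\xi,\nu\rangle^2/\|\xi\|^2$. By (20) we have $\chi<1$, and the second inequality in (24) gives $\langle X',\nu\rangle\le\sqrt\chi\,\|X'\|$. Where $X'\ne0$, the first inequality in (24) forces $\langle X',\nu\rangle>0$, and so

$$\bar\lambda\langle X',\nu\rangle^2\le\chi\bar\lambda\|X'\|^2\le\chi V'\langle X',\nu\rangle .$$

Thus $\bar\lambda\langle X',\nu\rangle\le\chi V'$ almost everywhere, the case $X'=0$ being trivial. Integrating and using (17), we get

$$V(1)\le\bar\lambda\langle X(1),\nu\rangle\le\chi\int_0^1V'\le\chi V(1).$$

This contradicts (19). Hence $c=0$. □

**Corollary 5.1** *Let $g$ be linear or convex quadratic, and suppose that the set of KKT points of (4) is nonempty and bounded. For linear $g$, this holds when the primal and dual programs are strictly feasible. Then Algorithm 6.1 of [17], applied to (5) with $p_2\le2$, stops at or converges to a solution from every starting point.*

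*Proof* By Lemma 2.1(a), Conditions M and C hold. The map $(F,G)$ identifies $S$ with the set of pairs of a KKT point and its dual slack. Since $T$ is bi-Lipschitz, $S$ is nonempty and bounded, and Theorem 5.2 applies. The statement on strict feasibility is standard conic duality. □

At a regular solution, the local theory of [17] now becomes global, and the boundedness of $S$ is automatic.

**Corollary 5.2** *Assume Condition M, and also Condition C if the plain version is used. Let $\zeta^*$ be a solution at which every element of $\partial_B\Phi(\zeta^*)$ is nonsingular. Then, from every starting point and for every $p_2>0$, Algorithm 5.1 stops at $\zeta^*$ or converges to it Q-superlinearly. The rate is Q-quadratic if $F'$ and $G'$ are Lipschitz near $\zeta^*$ and $p_2\ge1$.*

*Proof* The map $\Phi$ is semismooth, and it is strongly semismooth under the Lipschitz assumption; see [20] and [17, Proposition 4.1]. Near $\zeta^*$, the elements $W$ of $\partial_B\Phi(\zeta)$ have bounded inverses and satisfy $\Phi(\zeta)-W(\zeta-\zeta^*)=o(\|\zeta-\zeta^*\|)$. Hence $\|\zeta-\zeta^*\|\le C\|\Phi(\zeta)\|$ there, and $\zeta^*$ is isolated.

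By (8), the map $Z\circ T^{-1}$ is nonexpansive, so its fixed point set $T(S)$ is convex. Thus $S=\{\zeta^*\}$, and Theorem 5.2(a) gives $\zeta^k\to\zeta^*$.

The rest is the standard local argument. We have $d^k=-W_k^{-1}\Phi(\zeta^k)+O(\mu_k\|\Phi(\zeta^k)\|)$. Hence $\|\zeta^k+d^k-\zeta^*\|=o(\|\zeta^k-\zeta^*\|)$, and this is $O(\|\zeta^k-\zeta^*\|^2)$ under the additional assumptions. It follows that

$$\Psi(\zeta^k+d^k)=o(\Psi(\zeta^k)),\qquad\langle\nabla\Psi(\zeta^k),d^k\rangle=-(2+o(1))\Psi(\zeta^k).$$

Since $\sigma<1/2$, the unit step is eventually accepted. □

## 6 A Divergent Example

Condition C was used only to obtain (20). We now show that it cannot be dropped for the plain version. Take $\mathcal K=\mathbb R^4_+$, write $\zeta=(x,w)\in\mathbb R^2\times\mathbb R^2$, and let $G(\zeta)=\zeta$ and

$$F(x,w)=\begin{pmatrix}a-A^Tw\\ Ax+b\end{pmatrix},\qquad A=\begin{pmatrix}30&15\\452&453\end{pmatrix},\quad a=\begin{pmatrix}1\\229\end{pmatrix},\quad b=\begin{pmatrix}1\\1\end{pmatrix}.\tag{25}$$

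The matrix $F'$ is skew-symmetric, so Condition M holds. Since $\langle\zeta,F(\zeta)\rangle=\langle a,x\rangle+\langle b,w\rangle$, the only solution is $\zeta^*=0$. It is nondegenerate, and $\Phi'(0)=-I$.

**Proposition 6.1** *For (25) and any choice of the parameters, there is a nonempty open set of starting points from which the plain version satisfies $\|\zeta^k\|\to\infty$ and $\|\Phi(\zeta^k)\|\ge15$ for all $k$.*

*Proof* Put $\bar w=(-15,1)$ and $\bar y=a-A^T\bar w=(-1,1)$. Then $A\bar y=\bar w$. Let $\mathcal C=\{x:x_2\le x_1\le3x_2\}$, and for $0<\delta\le1$ and large $R$ let

$$\mathcal R=\{(x,w):\ x\in\mathcal C,\ x_2\ge R,\ \|w-\bar w\|\le\delta\}.$$

We show that $\mathcal R$ is invariant for suitable $\delta$ and $R$. The constants below do not depend on $\delta$ or $R$.

For scalars $\alpha\to+\infty$ and bounded $t$,

$$\phi(\alpha,t)=-t+O(\alpha^{-1}),\qquad\partial_t\phi=-1+O(\alpha^{-1}),\qquad\partial_\alpha\phi=-\frac{t^2}{2\alpha^2}+O(\alpha^{-4}).$$

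Let $J$ be the $4\times2$ matrix with $J^T=[A\ \ {-I}]$. On $\mathcal R$, the map $\Phi$ is smooth and

$$\Phi=-(\bar y,\bar w)+J(w-\bar w)+O(x_2^{-1}),\qquad\Phi'_w=J+O(x_2^{-1}),\qquad\Phi'_x=O(x_2^{-2}).$$

We have $J^T(\bar y,\bar w)=0$ and $\|(\bar y,\bar w)\|^2=228$. Hence $15\le\|\Phi\|\le C$ on $\mathcal R$ for large $R$, and the damping parameter $\mu$ lies between two positive constants.

The linear system for the direction $d=(d_x,d_w)$ now gives

$$d_w=-(J^TJ+\mu I)^{-1}J^TJ(w-\bar w)+O(x_2^{-1}),\tag{26}$$

$$2\mu\,d_x=-2\nabla_x\Psi-2(\Phi_x')^T\Phi'd=h(x)+O\big((\delta+x_2^{-1})x_2^{-2}\big),\tag{27}$$

where

$$h(x)=\begin{pmatrix}x_1^{-2}\\-x_2^{-2}\end{pmatrix}+\frac{225}{(2x_1+x_2)^2}\begin{pmatrix}2\\1\end{pmatrix}-\frac1{(452x_1+453x_2)^2}\begin{pmatrix}452\\453\end{pmatrix}.$$

Here we used $\phi\,\partial_\alpha\phi=t^3/(2\alpha^2)+O(\alpha^{-3})$ in each of the four components.

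For $x=(t,1)$ with $1\le t\le3$, put $\omega=225/(2t+1)^2>4.5$. Then

$$h_1=2\omega+t^{-2}-\varepsilon_1,\qquad h_2=\omega-1-\varepsilon_2,\qquad0<\varepsilon_1,\varepsilon_2<10^{-3}.$$

Thus $0<h_2<h_1<3h_2$. By homogeneity, $x_2^2h(x)$ stays in a compact subset of $\operatorname{int}\mathcal C$. By (27), we can fix $\delta$ so small that $d_x\in\mathcal C$ throughout $\mathcal R$ for all large $R$.

Since $J^TJ\succeq I$, the symmetric matrix $(J^TJ+\mu I)^{-1}J^TJ$ has its eigenvalues in $[\kappa,1]$ for a fixed $\kappa>0$. By (26), for every step length $\tau\in(0,1]$,

$$\|w+\tau d_w-\bar w\|\le(1-\tau\kappa)\delta+\tau C/R\le\delta$$

once $R$ is large. Hence $\mathcal R$ is invariant.

The set $\mathcal R$ is closed and has interior points. By Proposition 4.2 it contains no stationary point. A sequence started in $\mathcal R$ therefore neither stops nor has an accumulation point. □

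By Corollary 5.2, the scaled version solves (25) from every starting point.

## 7 Conclusions

We have shown that the damped Gauss-Newton method of Pan and Chen does not need a coercive merit function on problems satisfying Conditions M and C. If the solution set is nonempty and bounded, the iterates are bounded and the residuals tend to zero. For $p_2\le2$ the iterates converge, without any nondegeneracy assumption. This covers, in the formulation (5), all linear second-order cone programs with strictly feasible primal and dual. Example (25) shows that monotonicity alone is not enough for the plain version, while the scaled version does not need Condition C.

The proof gives no explicit bound on the size of the iterates. It does not cover unbounded solution sets, or the undamped variant with a nonmonotone line search used in the experiments of [17]. We also do not know whether the restriction $p_2\le2$ in Theorem 5.1 is necessary.
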